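# The Limits of Peeling: Pay-what-you-get Composition Is Not Universal for Private Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study top-$k$ selection from a histogram when only certain $k$-sets may be returned and one user may change every count by 1. Without the constraint, Durfee and Rogers obtain a privacy cost of order $\sqrt k$ by *peeling*: their algorithm splits into range-bounded steps whose privacy parameters add in squares. We ask whether every concentrated differentially private algorithm in this model can be matched by some peeling. The answer is no. We give a family of $k$-sets in a domain of size $k^7$ on which every adaptive composition of pure, range-bounded or limited domain steps with total budget $\rho\le1$ has error $\Omega(k^2/\sqrt{\rho\ln k})$, whatever the number of steps. A single exponential mechanism already has error $O(k^2/\sqrt\rho)$. For the same family we design a $\rho$-zCDP algorithm with error $\tilde O(k^{3/2}/\sqrt\rho)$ on every histogram, which is optimal up to logarithmic factors.

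## 1 Introduction

A private analytics system usually offers a few primitives and keeps a ledger of their privacy costs. Durfee and Rogers [DR19] describe such a system for histograms with *unrestricted sensitivity*, where a user may contribute to any number of counts. The private layer sees only the counts, which come from an existing database engine. A top-$k$ query is analyzed as a sequence of exponential mechanisms, one for each returned element. *Pay-what-you-get* composition then bounds the cost of a whole session by the square root of the number of these steps.

What does an analyst lose by working through such a ledger? To make the question robust, we let the analyst submit *any* pure differentially private function of the histogram, as well as the limited domain steps of [DR19] on any low-sensitivity scores. The steps and their parameters may be chosen adaptively, and their number is unrestricted. We call the resulting algorithm a *peeling*.

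One might expect that nothing is lost. The sparse vector technique and greedy selection algorithms are peelings. Under unrestricted sensitivity, the Gaussian mechanism acts on one count at a time and is a limit of many randomized responses. Thus composition accounts for the familiar square-root savings of concentrated privacy over pure privacy.

We show that there is a square-root saving that composition cannot obtain. The task is to return, from a public family $F$ of $k$-sets, a set of nearly maximal total count. When $F$ is a random family of exponential size, no peeling improves on one call to the exponential mechanism by more than a factor $O(\sqrt{\ln k})$. A different algorithm with the same privacy budget improves on it by $\tilde\Omega(\sqrt k)$.

### 1.1 Related Work

The composition of range-bounded mechanisms was sharpened in [DDR20, CR21]. Cohen and Lyu [CL23] extend output-dependent charging to general private algorithms, and Rogers [Rog23] analyzes unknown domain algorithms with concentrated privacy. These works improve the accounting for a given sequence of steps. We bound what any sequence can achieve.

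For unconstrained top-$k$ selection, peeling has total error of order $k^{3/2}\ln d$, and Steinke and Ullman [SU17] show that this is essentially optimal among all private algorithms. Peeling also gives error $\tilde O(k^{3/2})$ for spanning trees [Pin18, PRWZ24], where pure privacy requires quadratic error [HT24]. Bun and Steinke [BS16] compare concentrated privacy with a single pure mechanism. Steinke [Ste25] asks whether selection can itself be built from noisy low-sensitivity queries; see also [AFN+26]. We know of no earlier separation between concentrated privacy and arbitrary compositions of pure mechanisms in this model.

Our lower bound starts from the integration by parts used in fingerprinting and score attacks [DSS+15, SU17, CWZ23]. In their usual form those arguments apply to all private algorithms, so here they cannot give more than $\tilde O(k^{3/2})$. We combine them with stopping times and with list recovery from coding theory [GI01]. Our algorithm samples from a random codebook with clipped likelihood ratios, an idea used for compressing local randomizers [SCB+22]. It also isolates heavy candidates by hashing, as in [BS15].

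## 2 Preliminaries

Histograms $h,h'\in\mathbb N^d$ are *neighbors* if $h-h'$ or $h'-h$ lies in $\{0,1\}^d$. Every algorithm in this paper is a function of the histogram. For $S\subseteq[d]$ write $h(S)=\sum_{i\in S}h_i$. Given a family $F$ of $k$-sets, let $\mathrm{OPT}(h)=\max_{S\in F}h(S)$. The *error* of $S\in F$ is $\mathrm{OPT}(h)-h(S)$.

**Definition 2.1.** Let $P,Q$ be the output laws of a mechanism on two neighbors. The mechanism is

- *$\varepsilon$-DP* if $|\ln(P/Q)|\le\varepsilon$;
- *$\varepsilon$-range-bounded* [DR19] if $\ln(P/Q)$ takes values in an interval of length $\varepsilon$;
- *$\rho$-zCDP* [BS16] if $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum P^\alpha Q^{1-\alpha}\le\alpha\rho$ for all $\alpha>1$.

In each case the condition must hold for all pairs of neighbors.

An $\varepsilon$-range-bounded mechanism is $\varepsilon$-DP, and an $\varepsilon$-DP mechanism is $2\varepsilon$-range-bounded.

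**Definition 2.2 (Limited domain step).** The step is specified by a finite list of scores $f_y(h)$ of sensitivity 1, a subset $Y$ of their indices, and parameters $\bar k\ge1$, $\varepsilon>0$ and $\delta\in(0,1]$. Let $f_{(\bar k+1)}$ be the $(\bar k+1)$-th largest score and put $z_y=\varepsilon(f_y-f_{(\bar k+1)})_+$. An index in $Y$ is *eligible* if it is among the top $\bar k$. The step returns an eligible index $y$ with weight $e^{z_y}$, or $\bot$ with weight $e^\varepsilon\bar k/\delta$.

**Definition 2.3 (Peeling).** A *peeling* is a finite rooted tree whose leaves are labeled by members of $F$. Each internal node $\nu$ chooses a child by an $\varepsilon_\nu$-range-bounded mechanism, in which case $\delta_\nu=0$, or by a limited domain step with parameters $\varepsilon_\nu,\delta_\nu$. The peeling has *budget* $(\rho,\delta)$ if every root-to-leaf path satisfies
$$\sum_\nu\varepsilon_\nu^2/8\le\rho\qquad\text{and}\qquad\sum_\nu\delta_\nu\le\delta .$$

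With unrestricted sensitivity, the top-$k$ algorithm of [DR19] and its pay-what-you-get sessions are sequences of limited domain steps. Our definition also permits such steps on exponentially many derived scores, for example $h(S)/k$ for all $S\in F$. A peeling with budget $(\rho,0)$ is $\rho$-zCDP (Lemma 4.1).

## 3 Main Algorithm and Results

Throughout, $k$ is sufficiently large, $q=k^6$ and $N=64^k$. The domain is $[k]\times[q]$, so $d=k^7$. A *word* $S\in[q]^k$ is identified with the $k$-set $\{(j,S_j):j\le k\}$. The family $F$ consists of $N$ independent uniform words. It is drawn once and made public. With probability $1-o(1)$ it has the properties in Lemma 4.2, and all our results hold for any such $F$.

**Theorem 1.** *Let $0<\rho\le1$ and $n=\lfloor k/(3000\sqrt{\rho\ln k})\rfloor$. For every peeling with budget $(\rho,10^{-3})$ there is a histogram $h\in\{0,\dots,n\}^d$ on which the error is at least $nk/20$ with probability at least $e^{-32\rho}/16$. In particular, the worst-case expected error is $\Omega(k^2/\sqrt{\rho\ln k})$.*

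We now describe the algorithm that escapes this bound. For $\eta\ge0$ define
$$Z_h(\eta)=Nq^{-k}\sum_{S\in[q]^k}e^{\eta h(S)},\qquad r_h(S)=\frac{e^{\eta h(S)}}{Z_h(\eta)},\qquad p_h(S)=Nq^{-k}r_h(S).$$
Thus $p_h$ is a product distribution on *all* words: it runs one exponential mechanism in each position and ignores $F$. Let $\mu_h(\eta)=\mathbb E_{S\sim p_h}h(S)$. Given $\varepsilon\in(0,1/2]$, set
$$s=10\sqrt k\ln k,\qquad \Gamma=100ks/\varepsilon .$$
Fix a grid $s/\Gamma=\eta_0<\dots<\eta_J=\varepsilon/\sqrt k$ with $J\le k^2$ and consecutive ratios at most $1+1/k$.

> **Algorithm 1: CappedSample**
>
> **Input:** histogram $h$; parameter $\varepsilon$. **Output:** a member of $F$, or $\bot$.
>
> 1. Run $\varepsilon$-DP AboveThreshold on the queries $\mu_h(\eta_j)-\mathrm{OPT}(h)$, $j=0,\dots,J$, with threshold $-3\Gamma$ and sensitivity $5k\ln k$. Let $\eta$ be the grid point where it stops. If it does not stop, return $\bot$.
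> 2. Put $\kappa=e^{-\eta\Gamma-s}$ and $w_h(S)=\min\{r_h(S),\kappa\}$. Return each $S\in F$ with probability $w_h(S)/4$, and return $\bot$ with the remaining probability.

Algorithm 1 is private on every histogram. It is accurate when many members of $F$ are nearly optimal. When few are, a simple peeling finds one (Section 7). Combining the two gives the following.

**Theorem 2.** *For every $0<\rho\le1$ there is a $\rho$-zCDP algorithm with expected error $O(k^{3/2}\ln^{3/2}k/\sqrt\rho)$ on every histogram. Every $\rho$-zCDP algorithm has expected error $\Omega(k^{3/2}/\sqrt\rho)$ on some histogram.*

**Corollary 3.1.** *Suppose a peeling with budget $(\rho',10^{-3})$ is within total variation distance $1/100$ of the algorithm of Theorem 2 on every histogram. Then $\rho'\ge\min\{1/32,\ \Omega(\rho k/\ln^4k)\}$.*

*Proof.* If $\rho'\le1/32$, the probability in Theorem 1 exceeds $2/100$. So the algorithm of Theorem 2 has error $\Omega(k^2/\sqrt{\rho'\ln k})$ with probability at least $1/100$ on some histogram. Compare this with its expected error. ∎

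### 3.1 Accuracy Comparisons

The table gives worst-case expected errors at constant privacy parameters, up to logarithmic factors.

| | All $k$-sets | The family $F$ |
|---|---|---|
| One pure mechanism | $k^2$ | $k^2$ |
| Best peeling | $k^{3/2}$ | $k^2$ |
| Best zCDP algorithm | $k^{3/2}$ | $k^{3/2}$ |

In terms of sample size, suppose there are $n$ users and we want error $nk/100$ with high constant probability. Then $\tilde O(\sqrt k)$ users suffice under zCDP, while every peeling needs $\tilde\Omega(k)$.

### 3.2 Our Techniques

Concentrated privacy protects against a change in the data that is fixed before the algorithm runs. A peeling also protects against a change that is chosen afresh after each step. Theorem 1 shows that this extra protection is costly. Its proof has three parts.

1. For a random histogram, the quality of the output is bounded by the total influence of the counts on their own selection. We split the elements of the output according to whether they become likely before or after the whole word does.
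2. Few elements are early, because a tenth of a word's elements narrows it down to a short list.
3. The late elements have total influence only $O(\sqrt{\rho\ln k})$. Once a word has probability $1/\mathrm{poly}(k)$, only $O(\ln k)$ nats of entropy remain to be resolved.

The split must not itself depend on the count being differentiated. We arrange this by declaring an element likely as soon as *some* value of its count would make it so.

For Theorem 2, capping the weights makes sums over $F$ comparable to sums over all words, uniformly in $h$. Algorithm 1 therefore inherits the privacy of the product distribution $p_h$, although its output cannot be revealed step by step at that cost.

## 4 Existing DP Algorithms and Random Families

We use the following standard facts [BS16, DR14].

- The parameters of zCDP add under adaptive composition. An $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP. A $\rho$-zCDP mechanism has KL divergence at most $n^2\rho$ between inputs $n$ neighbor moves apart.
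- The exponential mechanism with weights $e^{\varepsilon h(S)/k}$ on $t$ given words is $\varepsilon$-range-bounded. Its expected shortfall from the best of them is at most $k\ln t/\varepsilon$.
- AboveThreshold on $t$ queries of sensitivity $\Delta$ is $\varepsilon$-DP. With probability $1-\beta$, all its comparisons are correct up to $O(\Delta\ln(t/\beta)/\varepsilon)$.

**Lemma 4.1** ([CR21])**.** *If $\ln(P/Q)$ takes values in an interval of length $\varepsilon$, then $D_\alpha(P\|Q)\le\alpha\varepsilon^2/8$.*

By induction from the leaves, these bounds add along the worst path of a tree.

A *halfspace* is a set of words $\{S:a(S)>t\}$ with $a\in\mathbb R^d$ and $t\in\mathbb R$. For a set $G$ of words put $F(G)=|F\cap G|$ and $\bar F(G)=Nq^{-k}|G|$. Let
$$m=\lceil k/10\rceil,\qquad M=9k^5,\qquad\Lambda=k^9 .$$

**Lemma 4.2.** *With probability $1-o(1)$, the $N$ words are distinct and the following hold.*

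1. *For every set $H$ of at most $M$ domain elements, at most $M$ words $S\in F$ have $|S\cap H|\ge m$.*
2. *For uniform $u\in[0,1]^d$, we have $\max_{S\in F}u(S)\ge0.95k$ with probability at least $0.99$.*
3. *Every intersection $G$ of at most three halfspaces satisfies $F(G)\le2\bar F(G)+\Lambda$ and $\bar F(G)\le2F(G)+\Lambda$.*

The proof is in Appendix A.

## 5 Lower Bound for Peeling

In this section we prove Theorem 1. We first replace the peeling by a process with real inputs. We then bound the contributions of the early and the late elements separately.

### 5.1 Smooth Peelings

**Definition 5.1.** An *$R$-smooth peeling* is a finite tree with leaves labeled by $F$ and transition probabilities $P_\nu(c\mid u)$ that are positive and Lipschitz in $u\in[0,1]^d$. Each node has a number $R_\nu$ such that
$$\sum_cP_\nu(c\mid u)\,\|\nabla\ln P_\nu(c\mid u)\|_1^2\le R_\nu\quad\text{for almost every }u,$$
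and the $R_\nu$ sum to at most $R$ along every path. We write $\mathbb P_u$ and $\mathbb E_u$ for the process on input $u$.

**Lemma 5.1.** *Take a peeling with budget $(\rho,\delta)$, where $\rho\le1$, and let $Q_h$ be the law of its leaf on input $h$. For every integer $n\ge1$ there is a $2560n^2\rho$-smooth peeling on the same tree with the following property. If $h\in\{0,\dots,n\}^d$ and $\|nu-h\|_\infty\le1/2$, then every set $A$ of leaves satisfies*
$$\mathbb P_u(A)\le20\delta+\sqrt{e^{32\rho}Q_h(A)} .$$

The proof is in Appendix B.

Now fix an $R$-smooth peeling with $R\le k^2$, padded so that all leaves have depth $L$. Let $\omega_t$ be the node at time $t$, let $\hat S$ be the output, and put
$$g_t=\nabla\ln P_{\omega_{t-1}}(\omega_t\mid u),\qquad\pi_t(S)=\mathbb P_u(\hat S=S\mid\omega_t),\qquad x_t(i)=\sum_{S\ni i}\pi_t(S).$$
We write $x_t(i;u)$ to display the input, and $\Delta$ for the increment from time $t-1$ to time $t$. Under $\mathbb P_u$, the processes $\pi_t$ and $x_t$ are martingales, the $g_t$ are martingale differences, and $\mathbb E_u\sum_t\|g_t\|_1^2\le R$. For a fixed set $A$ of leaves,
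$$\partial_i\mathbb P_u(A)=\mathbb E_u\Big[\mathbf 1_A\sum_tg_{t,i}\Big].\tag{1}$$
Put $I_i(u)=\mathbb E_u\sum_tg_{t,i}^2$. Cauchy–Schwarz gives
$$\big|\partial_i\sqrt{\mathbb P_u(A)}\big|\le\tfrac12\sqrt{I_i(u)},\qquad\sum_iI_i(u)\le R.\tag{2}$$
Applying (1) to a subtree also shows that $x_t(i;u)$ is $k$-Lipschitz in $u_i$ at every fixed node.

Let $u^{i\to a}$ be $u$ with its $i$-th coordinate replaced by $a$.

**Definition 5.2.** The *exposure time* of element $i$ is
$$T_i=\min\{t\ge0:\ x_t(i;u^{i\to a})>1/k\text{ for some }a\in[0,1]\},$$
with $\min\emptyset=\infty$. Let $H_t=\{i:T_i\le t\}$.

The stopping rule $T_i$ does not depend on $u_i$. Every element of $\hat S$ is exposed by time $L$. With $\theta=1/(81k^9)$ we can therefore write $\mathbb P_u(i\in\hat S)=b_i(u)+y_i(u)$, where
$$b_i(u)=\mathbb E_u\Big[\mathbf 1_{T_i<\infty}\sum_{S\ni i}\min\{\pi_{T_i}(S),\theta\}\Big],$$
$$y_i(u)=\mathbb E_u[Y^i],\qquad Y^i=\mathbf 1_{T_i<\infty}\sum_{S\ni i}\big(\pi_{T_i}(S)-\theta\big)_+ .$$
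These are the early and late parts. Below, $\mathbb E$ and $\mathbb P$ without a subscript also average over uniform $u\in[0,1]^d$.

### 5.2 Early Elements

**Lemma 5.2.** $\mathbb E|H_L|\le9k^4$.

*Proof.* Let $A_{i,a}$ be the set of leaves on whose path $x_t(i;u^{i\to a})>1/(2k)$ for some $t$. This set does not depend on $u_i$. If $T_i<\infty$, the Lipschitz bound shows that the leaf lies in $A_{i,a}$ for an interval of values $a$ of length at least $1/(2k^2)$. Hence
$$\mathbb P_u(T_i<\infty)\le2k^2\int_0^1\mathbb P_u(A_{i,a})\,da .$$
The maximal inequality for nonnegative martingales gives $\mathbb P_{u^{i\to a}}(A_{i,a})\le2k\,x_0(i;u^{i\to a})$. Integrating (2) from $a$ to $u_i$ and squaring,
$$\mathbb P_u(A_{i,a})\le4k\,x_0(i;u^{i\to a})+\frac12\int_0^1I_i(u^{i\to a'})\,da' .$$
Average over $u$ and sum over $i$, using $\sum_ix_0(i;u)=k$. The result is at most $2k^2(4k^2+R/2)\le9k^4$. ∎

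**Lemma 5.3.** $\mathbb E\sum_ib_i(u)\le m+1$.

*Proof.* We sort the pairs $(i,S)$ with $i\in S$ into three classes, according to the state at time $T_i$.

First suppose $|S\cap H_{T_i}|<m$, and bound the summand by $\pi_{T_i}(S)$. These pairs contribute at most the expected number of $i\in\hat S$ with $|\hat S\cap H_{T_i}|<m$. That number is at most $m-1$, because all such elements are already exposed when the last of them is.

Next suppose $|H_{T_i}|>M$. The same bound on the summand gives a contribution of at most $k\,\mathbb P(|H_L|>M)\le1$, by Lemma 5.2.

In the remaining case, Lemma 4.2(1) leaves at most $M$ words for each exposed element. Bounding the summand by $\theta$ gives at most $\theta M\,\mathbb E|H_L|\le1$. ∎

### 5.3 Late Elements

For convex $\phi$, let $B_\phi(b,a)=\phi(b)-\phi(a)-\phi'(a)(b-a)$. For a martingale $X$ and a stopping time $\tau$, the linear terms have mean zero, so
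$$\mathbb E_u\sum_{t>\tau}B_\phi(X_t,X_{t-1})=\mathbb E_u\big[\mathbf 1_{\tau<\infty}\big(\phi(X_L)-\phi(X_\tau)\big)\big].\tag{3}$$

Let $\tau_S=\min\{t:\pi_t(S)>\theta\}$, and define
$$V_t=\sum_{S:\ \tau_S\le t}|\Delta\pi_t(S)| .$$
This measures how much step $t$ moves the words that have become likely.

**Lemma 5.4.** *For every $u$, we have $\mathbb E_u\sum_{t\ge1}V_t^2\le2+8\ln(1/\theta)$.*

*Proof.* Write $V_t=V_t'+V_t''$, where $V'_t$ collects the words with $\tau_S=t$ and $V_t''$ those with $\tau_S<t$. Optional stopping gives
$$\sum_S\mathbb E_u[\mathbf 1_{\tau_S<\infty}\,\pi_{\tau_S}(S)]\le1.\tag{4}$$
Since $V'_t\le\sum_{S:\tau_S=t}\pi_t(S)\le1$, it follows that $\mathbb E_u\sum_t(V_t')^2\le1$.

For $\phi(z)=z\ln z$ we have $B_\phi(b,a)\ge(b-a)^2/(2(a+b))$. A word of probability zero keeps probability zero and may be ignored. By Cauchy–Schwarz,
$$(V''_t)^2\le2\sum_{S:\tau_S<t}\frac{(\Delta\pi_t(S))^2}{\pi_t(S)+\pi_{t-1}(S)}\le4\sum_{S:\tau_S<t}B_\phi\big(\pi_t(S),\pi_{t-1}(S)\big).$$
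Now $\phi(\pi_L(S))=0$ and $-\phi(\pi_{\tau_S}(S))\le\pi_{\tau_S}(S)\ln(1/\theta)$. So (3) and (4) give $\mathbb E_u\sum_t(V_t'')^2\le4\ln(1/\theta)$. Finally, $V_t^2\le2(V_t')^2+2(V_t'')^2$. ∎

**Lemma 5.5.** *For almost every $u$, we have $\sum_i|\partial_iy_i(u)|\le16\sqrt{R\ln k}$.*

*Proof.* As $u_i$ varies, the set of nodes at which $T_i$ stops is fixed. So $y_i$ is Lipschitz in $u_i$, and the product rule gives
$$\partial_iy_i=\mathbb E_u\Big[Y^i\sum_{t\le T_i}g_{t,i}\Big]+\mathbb E_u\Big[\mathbf 1_{T_i<\infty}\sum_{S\ni i:\ \pi_{T_i}(S)>\theta}\partial_i\pi_{T_i}(S)\Big].\tag{5}$$

*Steps after exposure.* Applying (1) below the node $\omega_{T_i}$ gives
$$\partial_i\pi_{T_i}(S)=\sum_{t>T_i}\mathbb E_u[g_{t,i}\,\Delta\pi_t(S)\mid\omega_{T_i}].$$
Every word in the second term of (5) has $\tau_S\le T_i$. That term is therefore at most $\mathbb E_u\sum_{t>T_i}|g_{t,i}|V_t$ in absolute value.

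*Steps up to exposure.* Let $Y^i_t=\mathbb E_u[Y^i\mid\omega_t]$ and $\bar Y_t^i=\min\{Y_t^i,1/k\}$. The event $t\le T_i$ is determined by $\omega_{t-1}$, so the first term of (5) equals $\mathbb E_u\sum_{t\le T_i}g_{t,i}\Delta Y_t^i$. For $t<T_i$ we have $Y^i_t\le x_t(i)\le1/k$. For $t=T_i\ge1$ we have
$$Y_t^i\le\sum_{S\ni i:\ \pi_t(S)>\theta}\pi_t(S)\le x_{t-1}(i)+V_t\le1/k+V_t .$$
In both cases $|\Delta Y_t^i|\le|\Delta\bar Y_t^i|+V_t$.

Let $\phi(z)=z^2$ on $[0,1/k]$, continued linearly with slope $2/k$. Then $B_\phi(Y^i_t,Y^i_{t-1})\ge(\Delta\bar Y^i_t)^2$ and $0\le\phi(z)\le2z/k$. By (3),
$$\sum_i\mathbb E_u\sum_t(\Delta\bar Y_t^i)^2\le\frac2k\sum_iy_i(u)\le2 .$$

Combining the two parts, Cauchy–Schwarz and Lemma 5.4 give
$$\sum_i|\partial_iy_i|\le\mathbb E_u\sum_{t,i}|g_{t,i}||\Delta\bar Y^i_t|+\mathbb E_u\sum_t\|g_t\|_1V_t\le\sqrt{2R}+\sqrt{R\,(2+8\ln(1/\theta))}.$$
This is at most $16\sqrt{R\ln k}$ for large $k$. ∎

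*Proof of Theorem 1.* Apply Lemma 5.1. Our choice of $n$ gives $R=2560n^2\rho\le k^2/(2500\ln k)$. For Lipschitz $y$, integration by parts gives
$$\int_0^1\big(a-\tfrac12\big)y(a)\,da=\int_0^1\frac{a(1-a)}2\,y'(a)\,da\le\frac18\int_0^1|y'(a)|\,da .$$
Together with Lemmas 5.3 and 5.5, this yields
$$\mathbb E\,u(\hat S)=\frac k2+\mathbb E\sum_i\big(u_i-\tfrac12\big)(b_i+y_i)\le\frac k2+\frac{m+1}2+2\sqrt{R\ln k}\le0.6k .$$
By Markov's inequality, $u(\hat S)\le0.85k$ with probability at least $0.29$. By Lemma 4.2(2), with probability at least $0.28$ the output falls short of $\max_{S\in F}u(S)$ by at least $k/10$.

Fix a point $u$ for which the set $A$ of such leaves has $\mathbb P_u(A)\ge0.28$, and round $nu$ to a nearest integer point $h$. On $h$, every leaf in $A$ has error at least $nk/10-k\ge nk/20$. Lemma 5.1 gives $Q_h(A)\ge e^{-32\rho}(0.26)^2\ge e^{-32\rho}/16$. ∎

## 6 Capped Sampling Algorithm

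In this section we show that Algorithm 1 is well defined and private. We begin with two facts about the product distribution.

**Lemma 6.1.** *Under $p_h$, we have $\mathrm{Var}(\eta h(S))\le s^2/2$. The query $\mu_h(\eta)-\mathrm{OPT}(h)$ has sensitivity at most $5k\ln k$.*

*Proof.* Up to an additive constant, $-\eta h(S)$ is a sum of $k$ independent variables $X_j=-\ln p_j(S_j)\ge0$, where $p_j$ is the $j$-th marginal of $p_h$. Since $\Pr[X_j>\ln q+x]\le e^{-x}$, we have $\mathbb EX_j^2\le(\ln q+2)^2\le50\ln^2k$. This proves the first claim.

For $v\in\{0,1\}^d$, the derivative of $\mu_h(\eta)$ in the direction $v$ is $\mathbb Ev(S)+\mathrm{Cov}(\eta h(S),v(S))$. The first term lies in $[0,k]$, as does $\mathrm{OPT}(h+v)-\mathrm{OPT}(h)$. Since $\mathrm{Var}\,v(S)\le k/4$, the covariance is at most $4k\ln k$ in absolute value. ∎

Next we compare capped sums over $F$ with the product distribution. Write $w_h(G)=\sum_{S\in F\cap G}w_h(S)$.

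**Lemma 6.2.** *If $G$ is an intersection of at most two halfspaces, then*
$$w_h(G)\le2p_h(G)+\Lambda\kappa\qquad\text{and}\qquad p_h(G\cap\{r_h\le\kappa\})\le2w_h(G)+\Lambda\kappa .$$

*Proof.* We have $w_h(G)=\int_0^\kappa F(G\cap\{r_h>y\})\,dy$, and $\{r_h>y\}$ is a halfspace. The same integral with $\bar F$ in place of $F$ lies between $p_h(G\cap\{r_h\le\kappa\})$ and $p_h(G)$. Apply Lemma 4.2(3). ∎

Since $\Lambda\kappa\le k^9e^{-s}=o(1)$, the weights sum to at most 3. So step 2 defines a probability distribution, and it gives $\bot$ probability at least $1/4$.

**Lemma 6.3.** *Algorithm 1 is $O(\varepsilon^2)$-zCDP.*

*Proof.* Step 1 is $\varepsilon$-DP by Lemma 6.1. By composition, it suffices to treat step 2 for a fixed $\eta\le\varepsilon/\sqrt k$. Let $P,Q$ be its laws on neighbors $h,h'$. Fix $\alpha\ge2$, and put $\zeta=\alpha^2\varepsilon^2$ and $\varphi(x)=x^\alpha-\alpha x+\alpha-1$. Then
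$$\sum P^\alpha Q^{1-\alpha}=1+\Sigma_\alpha+Q(\bot)\,\varphi\Big(\frac{P(\bot)}{Q(\bot)}\Big),\qquad\Sigma_\alpha=\sum_{S\in F}Q(S)\,\varphi\Big(\frac{P(S)}{Q(S)}\Big).$$
The function $\varphi$ is convex with minimum $\varphi(1)=0$. Integrating $\frac d{dy}\varphi(e^y)=\alpha(e^{\alpha y}-e^y)$ gives
$$\varphi(e^y)\le\tfrac12\alpha^2y^2e^{\alpha|y|}.\tag{6}$$

*Outputs in $F$.* For $j=0,\dots,k$, let $G_j=\{S:|h(S)-h'(S)|=j\}$. This is an intersection of two halfspaces. On $G_j$ the ratio $r_h/r_{h'}=p_h/p_{h'}$ is a constant $\lambda_j$ with $|\ln\lambda_j|\le\eta k$. Capping moves this ratio toward 1. Lemma 6.2 therefore gives
$$\Sigma_\alpha\le\frac14\sum_jw_{h'}(G_j)\varphi(\lambda_j)\le\frac12\sum_jp_{h'}(G_j)\varphi(\lambda_j)+\frac{\Lambda\kappa}4\sum_j\varphi(\lambda_j).\tag{7}$$

The distribution $p_h$ is a product of $k$ mechanisms, each $\eta$-range-bounded. By Lemma 4.1, the first term on the right of (7) is at most $\frac12(e^{\alpha^2k\eta^2/8}-1)\le\frac12(e^\zeta-1)$.

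For the second term, note that
$$\alpha\eta k\le\zeta/4+\eta^2k^2/\varepsilon^2\le\zeta/4+\eta\Gamma .$$
By (6) and the choice of $\kappa$, that term is at most
$$\tfrac18k(k+1)\Lambda e^{-s}\,\zeta e^{\zeta/4}\le\tfrac12\zeta e^{\zeta/2}\le\tfrac12(e^\zeta-1).$$
Hence $\Sigma_\alpha\le e^\zeta-1$.

*The output $\bot$.* By Cauchy–Schwarz and the case $\alpha=2$,
$$|P(\bot)-Q(\bot)|\le\sum_{S\in F}|P(S)-Q(S)|\le\sqrt{\Sigma_2}\le3\varepsilon .$$
Both probabilities are at least $1/4$, so their log-ratio is at most $12\varepsilon$ in absolute value. By (6), the $\bot$ term is at most $72\zeta e^{12\sqrt\zeta}$. This is at most $e^{288\zeta}-1$, as one checks separately for $\zeta\le1/144$ and $\zeta\ge1/144$.

Altogether $\sum P^\alpha Q^{1-\alpha}\le e^{289\zeta}$. So $D_\alpha(P\|Q)=O(\alpha\varepsilon^2)$ for $\alpha\ge2$. For $1<\alpha<2$, use $D_\alpha\le D_2$. ∎

## 7 Accuracy Analysis

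Let $\ell=\lceil e^{6s}\rceil$. Call $h$ *crowded* if more than $\ell$ members of $F$ have error less than $\Gamma$.

**Lemma 7.1.** *If $h$ is crowded, Algorithm 1 returns a word of error at most $5\Gamma$ with probability at least $1/25$.*

*Proof.* Subtracting a real constant from all counts does not change the algorithm, so assume $\mathrm{OPT}(h)=0$. We drop the subscript $h$. Lemma 4.2(3) gives $\bar F(\{h(S)>-\Gamma\})\ge(\ell-\Lambda)/2\ge e^{5s}$. Hence
$$Z(\eta)\ge e^{5s-\eta\Gamma}\quad\text{for all }\eta\ge0.\tag{8}$$
Call a word *typical* if $|\eta h(S)-\eta\mu(\eta)|<s$. By Lemma 6.1 and Chebyshev's inequality, the typical words have $p$-probability at least $1/2$. We record three facts about the grid.

(i) *$\mu(\eta_J)\ge-2\Gamma$.* The function $\ln Z$ is convex with derivative $\mu$, and $Z(0)=N$. So $\mu(\eta_J)\ge(\ln Z(\eta_J)-\ln N)/\eta_J$. Now use (8) and $\ln N/\eta_J\le\Gamma$.

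(ii) *$\eta_0\mu(\eta_0)<s$.* Otherwise, by continuity, $\eta\mu(\eta)=s$ for some $\eta\in(0,\eta_0]$. At that $\eta$, typical words have $0<\eta h(S)<2s$. No member of $F$ has $h(S)>0$, so
$$Z(\eta)\le2e^{2s}\bar F(\{h(S)>0\})\le2\Lambda e^{2s}.$$
This contradicts (8), which gives $Z(\eta)\ge e^{4s}$.

(iii) *$\mu(\eta_j)-\mu(\eta_{j-1})\le\Gamma/2$.* Indeed, $\mu'(\eta)=\mathrm{Var}\,h(S)\le s^2/(2\eta^2)$, so the difference is at most $s^2/(2k\eta_0)=s\Gamma/(2k)$.

With probability at least $1-1/k$, AboveThreshold is accurate to within $O(k\ln^2k/\varepsilon)\le\Gamma/2$. By (i) it then stops, at some $\eta$ with $\mu(\eta)\ge-3.5\Gamma$. By (iii), either $\mu(\eta)\le-2\Gamma$ or $\eta=\eta_0$.

At this $\eta$, typical words have $h(S)>\mu(\eta)-s/\eta\ge-4.5\Gamma$. By (8) they also satisfy
$$\ln r(S)\le\eta\mu(\eta)+\eta\Gamma-4s .$$
If $\mu(\eta)\le-2\Gamma$, the right side is less than $\ln\kappa$. If $\eta=\eta_0$, then by (ii) it is at most $-2s=\ln\kappa$. So typical words are not capped.

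Lemma 6.2 with $G=\{h(S)>-5\Gamma\}$ now gives $w(G)\ge1/5$. The success probability is at least $(1-1/k)/20$. ∎

When $h$ is not crowded, we can isolate one good word and read it off position by position.

> **Algorithm 2: HashPeel**
>
> **Input:** histogram $h$; parameter $\varepsilon$. **Output:** a member of $F$, or $\bot$.
>
> 1. Assign the members of $F$ independently and uniformly to $\ell^3$ buckets.
> 2. Choose a nonempty bucket $B$ with weight $\exp\big(\varepsilon\max_{S\in B}h(S)/k\big)$.
> 3. For each $j\le k$, choose a symbol $a$ that occurs in position $j$ of some word of $B$, with weight $\exp\big(\varepsilon\max_{S\in B:\,S_j=a}h(S)/k^{3/2}\big)$.
> 4. Return the resulting word if it lies in $F$, and $\bot$ otherwise.

**Lemma 7.2.** *Algorithm 2 is $\varepsilon^2/4$-zCDP. If $h$ is not crowded, it returns a word of error at most $\Gamma$ with probability $1-o(1)$.*

*Proof.* Step 2 is $\varepsilon$-range-bounded, and each choice in step 3 is $\varepsilon/\sqrt k$-range-bounded. Privacy follows from Lemma 4.1.

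Except with probability $1/\ell$, the words of error less than $\Gamma$ fall in distinct buckets. Except with probability $\ell^3e^{-50s}$, the chosen bucket contains a word of error less than $\Gamma/2$. This word then beats the rest of its bucket by at least $\Gamma/2$. Step 3 recovers it except with probability $kq\,e^{-\varepsilon\Gamma/(2k^{3/2})}=k^{-493}$. ∎

*Proof of Theorem 2.* Run each of Algorithms 1 and 2 independently $\lceil25\ln k\rceil$ times and discard the $\bot$ outcomes. Draw one further candidate from the exponential mechanism on all of $F$. Then choose among the candidates with the exponential mechanism. With parameter $\varepsilon$ in every call, this is $O(\varepsilon^2\ln k)$-zCDP. So it is $\rho$-zCDP for $\varepsilon=c\sqrt{\rho/\ln k}$, where $c$ is a small absolute constant.

By Lemmas 7.1 and 7.2, except with probability $1/k$, one of the repeated runs has error at most $5\Gamma$. The further candidate is independent of this event. The expected error is therefore at most
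$$5\Gamma+\frac1k\cdot\frac{k\ln N}\varepsilon+O\Big(\frac{k\ln\ln k}\varepsilon\Big)=O\Big(\frac{k^{3/2}\ln^{3/2}k}{\sqrt\rho}\Big).$$

For the lower bound we use a standard packing argument. For $S\in F$, let $A_S$ be the event that the output shares at least $m$ elements with $S$. By Lemma 4.2(1), each output belongs to at most $M$ of these events. So some $A_S$ has probability at most $M/N$ on the zero histogram. Let $n=\lfloor\sqrt{k/\rho}\rfloor$. If $A_S$ had probability at least $1/2$ on the histogram $n\mathbf 1_S$, group privacy would give
$$k\ge n^2\rho\ge\tfrac12\ln(N/M)-\ln2,$$
which is false for large $k$. So on $n\mathbf 1_S$ the error exceeds $0.9nk$ with probability at least $1/2$. ∎

## 8 Conclusions and Future Directions

A system that composes range-bounded and limited domain steps can need quadratically more users than concentrated privacy requires, up to logarithmic factors. Adding further pure primitives to such a system does not close the gap. Algorithm 1 is an example of a primitive that has to be analyzed as a whole.

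Theorem 1 concerns steps that see only the histogram, as in [DR19]. A step with access to individual records could clip each user's contribution to each word, and our argument does not cover this. Also, the family $F$ is random and exponentially large, and our algorithm enumerates it. It would be interesting to find a separation under record access, or one with an explicit family and an efficient algorithm. Finally, we do not determine whether error $k^{3/2}\,\mathrm{polylog}(d)/\sqrt\rho$ is possible under zCDP for every family. By Theorem 1, no algorithm achieving this can be a peeling.

## A Omitted Proofs from Section 4

*Proof of Lemma 4.2.* Two of the words coincide with probability at most $N^2q^{-k}=o(1)$.

(1) It suffices to treat $|H|=M$. For a uniform word $S$, the variable $|S\cap H|$ is a sum of independent indicators with total mean $M/q\le1$. So it is at least $m$ with probability at most $1/m!$. A union bound over $H$ and over $M$-tuples of words bounds the failure probability by $(dN/m!)^M=o(1)$.

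(2) With probability $1-o(1)$ over $u$, each position has at least $q/25$ symbols of value at least $0.95$. Given such a $u$, the probability that no word of $F$ uses only these symbols is at most $(1-25^{-k})^N=o(1)$. Apply Markov's inequality over the choice of $F$.

(3) We use the relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1]. For a class of sets with growth function $\Pi$, put $W=\ln\Pi(2N)+\ln(4/\beta)$. With probability at least $1-2\beta$, every set $G$ in the class satisfies
$$\bar F(G)-F(G)\le2\sqrt{\bar F(G)W}\qquad\text{and}\qquad F(G)-\bar F(G)\le2\sqrt{F(G)W}.$$
These imply $\bar F(G)\le2F(G)+4W$ and $F(G)\le2\bar F(G)+4W$. For intersections of three halfspaces, Sauer's lemma gives $\Pi(2N)\le(2N+1)^{3(d+1)}$. With $\beta=1/k$ we get $4W=O(k^8)\le\Lambda$. ∎

## B Omitted Proofs from Section 5

*Proof of Lemma 5.1.* Two points of $\{0,\dots,n\}^d$ at $\ell_\infty$ distance $r$ are joined by at most $2r$ neighbor moves, passing through their coordinatewise maximum. Hence a function $f$ of sensitivity $\sigma$ has the extension
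$$\tilde f(u)=\min_{h'\in\{0,\dots,n\}^d}\big\{f(h')+2\sigma\|nu-h'\|_\infty\big\}.$$
It satisfies $\|\nabla\tilde f\|_1\le2n\sigma$ almost everywhere. For $u,h$ as in the lemma, it also satisfies $|\tilde f(u)-f(h)|\le\sigma$.

At each node, with parameters $(\varepsilon,\delta_\nu)$, we construct a smooth transition law with two properties:

- $R_\nu\le320n^2\varepsilon^2$.
- At $u$, the law is within total variation distance $20\delta_\nu$ of a law $P'_\nu$ whose log-ratio to the original law at $h$ has range at most $4\varepsilon$.

*Range-bounded nodes.* An outcome of probability zero on one histogram has probability zero on all, and we delete it. The remaining log-probabilities have sensitivity $\varepsilon$. Extend them, exponentiate and normalize. The resulting log-probabilities have gradients of $\ell_1$ norm at most $4n\varepsilon$. The log-ratio to the law at $h$ has range at most $2\varepsilon$, so this law itself serves as $P'_\nu$.

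*Limited domain nodes.* Extend the scores and define $z_y(u)$ from the extensions as in Definition 2.2. Then $\|\nabla z_y\|_1\le4n\varepsilon$ and $|z_y(u)-z_y(h)|\le2\varepsilon$, and at most $\bar k$ of the $z_y(u)$ are positive. Keep the weight of $\bot$, and give every $y\in Y$ the weight
$$a_y=4\sinh^2(z_y/2)+1/|Y| .$$
An outcome that was previously impossible may be given any leaf label.

We have $\|\nabla a_y\|_1^2/a_y\le(4n\varepsilon)^2(a_y+4)$ when $z_y>0$, and $\nabla a_y=0$ otherwise. The total weight is at least $\bar k$. So the mean of $\|\nabla\ln a_y\|_1^2$ under the normalized weights is at most $5(4n\varepsilon)^2$. Normalizing subtracts the mean gradient, which multiplies this bound by at most 4. This gives the first property.

Let $P'_\nu$ put weight $e^{z_y(u)}$ on the indices eligible at $h$, and the same weight as before on $\bot$. Its log-ratio to the law at $h$ has range at most $4\varepsilon$. On eligible indices, $|4\sinh^2(z_y/2)-e^{z_y}|\le2$. On the other indices, $z_y(u)\le2\varepsilon$. So the two weight vectors differ in $\ell_1$ norm by at most $2\bar k+e^{2\varepsilon}\bar k+1$. Both have total weight at least $e^\varepsilon\bar k/\delta_\nu$. Since $\varepsilon\le\sqrt8$, the total variation distance is at most $(3+e^\varepsilon)\delta_\nu\le20\delta_\nu$. This gives the second property.

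Along any path, the $R_\nu$ sum to at most $2560n^2\rho$. Let $P'$ be the law of the leaf under the transitions $P'_\nu$. A step-by-step coupling gives $\mathbb P_u(A)\le P'(A)+20\delta$. Lemma 4.1 gives $D_2(P'\|Q_h)\le32\rho$, and Cauchy–Schwarz then gives $P'(A)^2\le e^{32\rho}Q_h(A)$. ∎
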